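# Is the sample size needed to decide the type of the mean?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether one fixed function of the empirical measure, with the sample size withheld, can decide if the mean of i.i.d. observations in $[0,1]$ lies in a set $A$. Finitely many mistakes are allowed a.s., and so is a null set of exceptional means outside $A$. For laws with exactly $k$ unknown atoms, the answer changes between $k=3$ and $k=4$. If $k\ge4$, every set that can be decided at all can be decided in this way. If $k=2$ or $3$, and also on the class of all laws, only the sets already settled by the strong law can be decided; no null set meeting $(0,1)$ is among them. For a fixed function of the empirical mean and laws with a density, we characterize the decidable sets by a Marcinkiewicz integral. In a location family with bounded nondegenerate noise, an almost everywhere form of this criterion is exact for all Borel sets if and only if the noise satisfies Cramér's condition.

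*Keywords:* Hypothesis testing, empirical measure, recurrence, Marcinkiewicz integral, Cramér's condition.

## 1. Introduction

Let $x_1,x_2,\ldots$ be i.i.d. with unknown law $\mu$ and mean $\bar\mu$. Write $\mu_n=n^{-1}\sum_{i\le n}\delta_{x_i}$ for the empirical measure and $\bar\mu_n$ for its mean. Let $\mathcal P$ be the class of all laws on $[0,1]$, and $\mathcal P_k$ the class of those whose support has exactly $k$ points. Fix a Lebesgue measurable set $A\subset[0,1]$, and denote Lebesgue measure by $|\cdot|$.

A *rule* is a sequence of Borel functions $\varphi_n(x_1,\ldots,x_n)$. It *decides* $A$ on a class of laws if there is a null set $N\subset[0,1]\setminus A$ with the following property: for every $\mu$ in the class with $\bar\mu\notin N$, a.s. $\varphi_n=1_A(\bar\mu)$ for all large $n$.

Cover (1973) showed that countable sets can be decided. Kulkarni and Zeitouni (1991) decided, on $\mathcal P$, every set satisfying the following condition.

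**Condition (K).** There are sets $A_m\uparrow A$ and positive numbers $\delta_m\to0$ such that the open $\delta_m$-neighbourhood $C_m$ of $A_m$ has $|C_m\setminus A_m|<1/m^2$.

Dembo and Peres (1994) proved that two sets of means can be told apart, for all laws with a moment of order $p>1$, exactly when they lie in disjoint $F_\sigma$ sets. Later work treats sets of measures (Kulkarni and Zeitouni, 1995), finite precision (Boeken et al., 2026) and the exact form of $N$ (Leshem, 2027). In these papers the rule may depend on $n$. So may the eight-state rule of Hirschler and Cover (1975).

The title of Kulkarni and Zeitouni (1991) asks for a decision *from the empirical measure*, but their rule also needs a clock, which tells it when to decide and which neighbourhood to use. Here we take the title literally. Call a rule *stationary* if $\varphi_n=\Phi(\mu_n)$ for a single function $\Phi$. Call it a *mean rule* if $\varphi_n=1_D(\bar\mu_n)$ for a single Borel set $D$. We know of no earlier study of which sets these rules can decide.

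The restriction matters. A coin with rational bias $p$ shows the exact frequency $p$ infinitely often. A stationary rule that recognizes rational biases must therefore answer "rational" at every rational frequency, and so at every time, for every coin. We shall see that this obstruction ends where random walk becomes transient.

Our answers involve two further conditions. Put
$$M_A(\theta)=\int_0^1\frac{|1_A(x)-1_A(\theta)|}{|x-\theta|^3}\,dx .$$

**Condition (M).** $M_A(\theta)<\infty$ for every $\theta\in A\cap(0,1)$ and for a.e. $\theta\in[0,1]\setminus A$.

**Condition (T).** $A\cap(0,1)$ is contained in the interior of the closure $\bar A$, and $|\bar A\setminus A|=0$.

In Section 2 we show that stationary rules decide on $\mathcal P_k$ exactly the sets satisfying (K) if $k\ge4$, and exactly those satisfying (T) if $k=2,3$. The positive half applies to any countable family of hypotheses about an i.i.d. sample: the clock can be removed from a consistent rule, except at laws with two or three atoms and rational weights. In Section 3 we show that mean rules decide, on the laws with a density, exactly the sets satisfying (M). Section 4 treats location families whose bounded noise need not have a density.

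## 2. The stationary rule and proof of the main theorem

We first describe how to turn a rule $(\varphi_n)$ with values in $\{0,1,2,\ldots\}$ into a stationary one. If $\nu$ is a finitely supported law with rational weights, let $q(\nu)$ be the least common denominator of the weights, and let $j(\nu)=\lfloor q(\nu)^{1/3}\rfloor$. If $\nu$ is not a point mass, put
$$\Phi(\nu)=i\quad\text{if}\quad \nu^{\otimes j(\nu)}\big(\varphi_{j(\nu)}=i\big)>\tfrac12, \tag{2.1}$$
and $\Phi(\nu)=0$ if there is no such $i$. Put $\Phi(\delta_x)=\lim_n\varphi_n(x,\ldots,x)$ if this sequence is eventually constant, and $\Phi(\delta_x)=0$ otherwise. Then $\Phi(\mu_n)$ is a Borel function of the sample.

Voting over small subsamples is a known device; see Nobel (2006), and Bickel, Götze and van Zwet (1997) for the resampling. What is different here is that the subsample size is read from the denominator of $\mu_n$.

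**Theorem 1.** (a) *Let $k\ge4$. A stationary rule deciding $A$ on $\mathcal P_k$ exists if and only if* (K) *holds. In that case a single stationary rule decides $A$ on $\mathcal P\setminus(\mathcal P_2\cup\mathcal P_3)$.*

(b) *On each of the classes $\mathcal P_2$, $\mathcal P_3$ and $\mathcal P$, a stationary rule deciding $A$ exists if and only if* (T) *holds.*

(c) *Let $k\ge2$. A mean rule deciding $A$ on $\mathcal P_k$ exists if and only if* (T) *holds.*

The proof uses Pólya's theorem in the following form (Spitzer, 1976, Section 8). A centered lattice random walk with bounded steps, whose steps span a space of dimension $d$, a.s. returns to the origin infinitely often if $d\le2$ and finitely often if $d\ge3$.

If $\mu\in\mathcal P_k$ has rational weights, then $n(\mu_n-\mu)$ is such a walk with $d=k-1$. If $\mu$ has infinite support or an irrational weight, then $\mu_n\ne\mu$ for all $n$. Call $\mu$ *recurrent* if it has two or three atoms, no other support, and rational weights. Thus, if $\mu$ is not a point mass, a.s.
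$$\mu_n=\mu\ \text{ infinitely often}\iff\mu\text{ is recurrent}. \tag{2.2}$$

**Lemma 1.** *Suppose that $\mathbb P_\mu(\varphi_n=i)\to1$. Then a.s. $\Phi(\mu_n)=i$ for all large $n$ such that $\mu_n\ne\mu$. If $\mu$ is not recurrent, then a.s. $\Phi(\mu_n)=i$ for all large $n$.*

**Proof.** Point masses are covered by the definition, so assume that $\mu$ is not one. Then a.s. $\mu_n$ is not a point mass for large $n$.

We claim that a.s. $q(\mu_n)\to\infty$ along the times at which $\mu_n\neq\mu$. If the support of $\mu$ is infinite, this holds because $q(\mu_n)$ is at least the number of atoms of $\mu_n$. If the support is finite, it carries only finitely many laws $\nu$ with $q(\nu)$ below a given bound. Since $\mu_n\to\mu$, each such $\nu\ne\mu$ occurs only finitely often.

For $j\le n^{1/3}$ let $V_{n,j}=\mu_n^{\otimes j}(\varphi_j=i)$. This is an average over $n^j$ index tuples, of which a proportion at most $j^2/n$ contain a repetition. Hence
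$$|\mathbb EV_{n,j}-\mathbb P_\mu(\varphi_j=i)|\le j^2/n\le n^{-1/3}.$$
Changing one observation changes $V_{n,j}$ by at most $j/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(|V_{n,j}-\mathbb EV_{n,j}|>\tfrac18\big)\le2e^{-n/(32j^2)}\le 2e^{-n^{1/3}/32}.$$
By the Borel–Cantelli lemma, a.s. for all large $n$ we have $|V_{n,j}-\mathbb P_\mu(\varphi_j=i)|\le\frac14$ simultaneously for all $j\le n^{1/3}$.

Since $q(\mu_n)$ divides $n$, this applies to $j=j(\mu_n)$, which tends to infinity along the times in question. The first assertion follows from (2.1), and the second from (2.2). □

The next lemma gives the negative results. The set $E$ in it may be nowhere dense, and its measure near $\theta$ may decay arbitrarily fast. The law is constructed in the manner of a Liouville number.

**Lemma 2.** *Let $k\ge2$ and $0<\theta<1$. Let $E$ be a measurable set which has positive measure in every neighbourhood of $\theta$. Then there is a law $\mu\in\mathcal P_k$ with mean $\theta$ such that a.s. $\bar\mu_n\in E$ infinitely often.*

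**Proof.** Under $\mathbb P_p$, let $y_1,y_2,\ldots$ be i.i.d., with $(k-1)y_1$ binomial with parameters $k-1$ and $p$. Let $T_n$ be the average of $y_1,\ldots,y_n$. If $p$ is rational, one-dimensional recurrence shows that a.s. $T_n=p$ infinitely often.

Let $s_0=\min(\theta,1-\theta)$ and $J=[s_0/2,s_0]$. For $0<p<1$ and $s\in J$, the law of $\theta+s(y_1-p)$ belongs to $\mathcal P_k$ and has mean $\theta$. Its empirical mean is $\theta+s(T_n-p)$. We look for $\mu$ among these laws.

We construct rationals $t_j$, compact sets $E_j\subset E$, and decreasing nondegenerate closed intervals $I_j\subset(0,1)\setminus\{t_1,\ldots,t_j\}$ such that, for all $p\in I_j$,
$$\mathbb P_p(T_n=t_j\text{ for some }n\ge j)>1-1/j, \tag{2.3}$$
$$h_j(p):=\int_J\prod_{i\le j}1_{E_i}\big(\theta+s(t_i-p)\big)\,ds>0. \tag{2.4}$$
We use the fact that, for measurable $F$, the function $s\mapsto1_F(a+bs)$ depends continuously in $L^1(J)$ on $(a,b)$ as long as $b\ne0$. In particular, $h_j$ is continuous off $\{t_1,\ldots,t_j\}$.

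Start with $I_0=[\frac13,\frac23]$ and $h_0=|J|$. At stage $j\ge1$, choose a rational $t_j$ in the interior of $I_{j-1}$. By recurrence there is a finite $L$ such that
$$\mathbb P_p(T_n=t_j\text{ for some }j\le n\le L)>1-1/j$$
at $p=t_j$. The left side is a polynomial in $p$. So (2.3) holds on an open interval $U\subset I_{j-1}$ containing $t_j$.

Since $t_j\ne t_i$ for $i<j$, the function
$$g(x)=\int_J\prod_{i<j}1_{E_i}\big(x+s(t_i-t_j)\big)\,\frac{ds}{s}$$
is continuous. Also $g(\theta)>0$, because $h_{j-1}(t_j)>0$. Choose a compact set $E_j\subset E$ of positive measure, so close to $\theta$ that $g>0$ on $E_j$ and $t_j-(x-\theta)/s\in U$ for all $x\in E_j$ and $s\in J$. Fubini's theorem and the substitution $x=\theta+s(t_j-p)$ give
$$\int_Uh_j(p)\,dp=\int_{E_j}g(x)\,dx>0 .$$
By continuity, $h_j>0$ on a nondegenerate closed interval $I_j\subset U$ which avoids $t_1,\ldots,t_j$. This completes stage $j$.

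The sets
$$\{(p,s)\in I_j\times J:\ \theta+s(t_i-p)\in E_i\text{ for all }i\le j\}$$
are compact and decreasing, and they are nonempty by (2.4). Take $(p,s)$ in their intersection. For the corresponding law, (2.3) gives $\mathbb P(\bar\mu_n\in E\text{ for some }n\ge j)>1-1/j$ for every $j$. Letting $j\to\infty$ proves the lemma. □

**Proof of Theorem 1.** (a) Assume (K). Choose $m=m(n)\to\infty$ so slowly that $n\delta_m^2\to\infty$. Let $\varphi_n=1$ if $d(\bar\mu_n,A_m)<\delta_m/2$, and $\varphi_n=0$ otherwise. The set $N=(\limsup_m C_m)\cap[0,1]\setminus A$ is null by the Borel–Cantelli lemma. If $\bar\mu\notin N$, Chebyshev's inequality gives $\mathbb P_\mu(\varphi_n=1_A(\bar\mu))\to1$. This is essentially the rule of Kulkarni and Zeitouni. By Lemma 1, the associated $\Phi$ decides $A$ on all nonrecurrent laws.

For the converse we use the continuity argument of Dembo and Peres. Let any rule decide $A$ on a family $(\mu^\theta)_{0<\theta<1}$, where $\mu^\theta$ has mean $\theta$ and depends continuously on $\theta$ in total variation. The scaled binomial laws above form such a family in $\mathcal P_k$. The sets
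$$F_m=\{0,1\}\cup\{\theta\in(0,1):\mathbb P_{\mu^\theta}(\varphi_n=1)\ge\tfrac12\text{ for all }n\ge m\}$$
are compact and increasing. They cover $A$, and $F_m\setminus A\subset N\cup\{0,1\}$. Put $A_m=A\cap F_m$. Then $|\bar A_m\setminus A_m|=0$. The neighbourhoods of $A_m$ decrease to $\bar A_m$, so (K) holds for small enough $\delta_m$.

(b) and (c). Assume (T), and let $D$ be the union of the interior of $\bar A$ with $A\cap\{0,1\}$. By the strong law, the mean rule given by $D$ decides $A$ on $\mathcal P$, with $N=\bar A\setminus A$. (A law with mean $0$ or $1$ is a point mass.)

Conversely, suppose that either $k\in\{2,3\}$ and a stationary rule decides $A$ on $\mathcal P_k$, or $k\ge2$ and a mean rule does. We claim that, for every $\mu\in\mathcal P_k$, a.s. for all large $n$,
$$\bar\mu_n\notin N\ \Longrightarrow\ \varphi_n=1_A(\bar\mu_n). \tag{2.5}$$

In the first case, let $\nu\in\mathcal P_k$ have rational weights and $\bar\nu\notin N$. Sampling from $\nu$ and using (2.2), we find $\Phi(\nu)=1_A(\bar\nu)$. Since $\mu_n\in\mathcal P_k$ for large $n$, (2.5) follows.

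In the second case, let $x\in(0,1)\setminus N$. For $p=\frac12$ and small $s>0$, the empirical mean of the variables $x+s(y_i-\frac12)$ equals $x$ infinitely often. Hence $1_D(x)=1_A(x)$, and (2.5) follows again.

Fix $\theta\in(0,1)\setminus N$ and put $E=\{x\in[0,1]\setminus N:1_A(x)\ne1_A(\theta)\}$. If $E$ had positive measure in every neighbourhood of $\theta$, then Lemma 2 and (2.5) would give a law in $\mathcal P_k$, with mean $\theta$, for which the rule errs infinitely often. Therefore $1_A=1_A(\theta)$ a.e. near $\theta$.

It follows that $A$ has full measure near each point of $A\cap(0,1)$, so these points are interior to $\bar A$. Each point of $(0,1)\setminus(A\cup N)$ lies in an open subinterval of $(0,1)$ in which $A$ is null. By what was just shown, that interval contains no point of $A$. Thus $\bar A\setminus A\subset N\cup\{0,1\}$, and (T) holds. Necessity on $\mathcal P$ follows from necessity on $\mathcal P_2$. □

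**Remarks.** (1) A null set which meets $(0,1)$ never satisfies (T). So the rationals, the Cantor set and even $\{\frac12\}$ can be decided from the empirical measure on $\mathcal P_4$, but not on $\mathcal P_2$ or $\mathcal P_3$.

(2) Lemma 1 and its proof hold on any standard Borel sample space and make no use of means. They apply, for example, to the countable test of Kulkarni and Zeitouni (1991, Theorem 2) and to the tests of Dembo and Peres. At a recurrent law, all but finitely many mistakes occur at returns $\mu_n=\mu$. The expected number of returns up to time $n$ is of order $\sqrt n$ for two atoms and $\log n$ for three.

(3) Lemma 2 uses the freedom to place the atoms. On the laws carried by $\{0,1\}$, a stationary rule deciding $A$ exists if and only if (K) holds and, for a.e. bias $p\notin A$, a.s. $\bar\mu_n\in A$ only finitely often. Indeed, (K) is necessary as in (a), and recurrence forces $\Phi=1$ at the rational frequencies in $A$. Conversely, it suffices to reset (2.1) to $1$ at those frequencies. For an ordinary coin, then, the Cantor set can be decided, while the set of dyadic rationals cannot.

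## 3. Testing from the empirical mean

Part (c) of Theorem 1 again rests on exact returns. These do not occur when $\mu$ has a density, and a different criterion takes over. Call $\mu$ *spread out* if one of its convolution powers has a nonzero absolutely continuous part.

**Theorem 2.** (a) *Let $\mu\in\mathcal P$ be spread out, with mean $\theta$, and let $E\subset[0,1]$ be Borel. If*
$$\int_E\frac{dx}{|x-\theta|^3} \tag{3.1}$$
*is finite, then $\sum_n\mathbb P(\bar\mu_n\in E)<\infty$. If it is infinite, then a.s. $\bar\mu_n\in E$ infinitely often.*

(b) *A mean rule deciding $A$ on the spread out laws in $\mathcal P$ exists if and only if* (M) *holds. The same is true on the laws in $\mathcal P$ that have a density.*

The exponent agrees with Heyde's (1975) theorem that $\varepsilon^2\sum_n\mathbb P(|\bar\mu_n-\theta|>\varepsilon)$ tends to the variance as $\varepsilon\to0$. For arbitrary Borel sets we need local estimates, of a standard kind. Below, $c$ and $C$ are positive constants depending only on the law, and they may change from line to line.

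**Lemma 3.** *Let $\mu\in\mathcal P$ be spread out, with mean $\theta$. The law of $S_n=\sum_{i\le n}(x_i-\theta)$ is the sum of a measure of mass at most $Ce^{-cn}$ and a measure with a density $f_n$ satisfying*
$$f_n(y)\le Cn^{-1/2}e^{-cy^2/n}.$$
*For large $n$, also $f_n(y)\ge cn^{-1/2}$ when $|y|\le2\sqrt n$.*

**Proof.** Some convolution power of $\mu$ dominates a nonzero bounded density, whose convolution with itself is continuous. Hence, for some $m$, we have $\mu^{*m}=\eta U+(1-\eta)\rho$, where $U$ is uniform on an interval, $\rho$ is a law, and $0<\eta<1$.

Divide the sample into $\lfloor n/m\rfloor$ blocks of length $m$ and a remainder. Draw each block sum from $U$ or $\rho$ according to an independent $\eta$-coin. Let $L$ count the blocks drawn from $U$. Let $R$ be the value of $S_n$ when those block sums are replaced by the midpoint of the interval.

Then $R$ is a sum of at most $n$ independent, centered, uniformly bounded terms. Given $L$ and $R$, the difference $S_n-R$ is a sum of $L$ independent centered uniform variables. Denote its density by $g_L$. The event $G=\{L\ge\max(2,\eta n/(2m))\}$ fails with probability at most $Ce^{-cn}$. We take
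$$f_n(y)=\mathbb E[g_L(y-R);G].$$

By the local limit theorem for bounded densities, $\sqrt l\,g_l(\sqrt l\,z)$ converges uniformly to a normal density. In particular $g_l\le Cl^{-1/2}$. Splitting the sum into two halves and applying Hoeffding's inequality gives $g_l(y)\le Cl^{-1/2}e^{-cy^2/l}$ for $l\ge2$.

The upper bound on $f_n$ follows by separating the cases $|R|\le|y|/2$ and $|R|>|y|/2$, and applying Hoeffding's inequality to $R$. For the lower bound, choose $K$ so that $G\cap\{|R|\le K\sqrt n\}$ has probability at least $\frac12$ for large $n$, and use the local limit theorem on this event. □

**Proof of Theorem 2.** (a) By Lemma 3,
$$\sum_n\mathbb P(\bar\mu_n\in E)\le C+C\int_E\sum_n\sqrt n\,e^{-cn(x-\theta)^2}dx\le C+C\int_E\frac{dx}{|x-\theta|^3}.$$

Now suppose that (3.1) is infinite. Put
$$E_j=\{x\in E:2^{-j-1}<|x-\theta|\le2^{-j}\},\qquad w_j=8^j|E_j|,$$
so that $\sum_jw_j=\infty$. Call $(4^j,2\cdot4^j]$ the $j$th block of times, and for $n$ in this block let $G_n=\{\bar\mu_n\in E_j\}$. The lower bound of Lemma 3 gives $\mathbb P(G_n)\ge c2^j|E_j|$ for $j\ge j_0$, say. Let $Z$ count the events $G_n$ that occur in blocks $j_0,\ldots,j_1$, and let $W=w_{j_0}+\cdots+w_{j_1}$. Then $\mathbb EZ\ge cW$.

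For $n$ in block $j$ and $m<n$, apply the upper bound of Lemma 3 to $S_n-S_m$:
$$\mathbb P(G_n\mid x_1,\ldots,x_m)\le Ce^{-c(n-m)}+Cn(n-m)^{-1/2}|E_j|.$$
Within block $j$, the differences $n-m$ are at most $4^j$ distinct positive integers. So the second term, summed over the block, is at most $Cw_j$. The sum of the right side over all $n>m$ in blocks $j_0,\ldots,j_1$ is therefore at most $C(1+W)$. For large $j_1$ we obtain
$$\mathbb EZ^2\le C(1+W)\,\mathbb EZ\le C(\mathbb EZ)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac12\mathbb EZ)\ge c$. Letting $j_1\to\infty$, we see that $\bar\mu_n\in E$ infinitely often with positive probability. This event is exchangeable, so by the Hewitt–Savage law its probability is one.

(b) If (M) holds, let $D$ be a Borel set equal to $A$ a.e., and apply (a) to the set on which $1_D\ne1_A(\theta)$.

Conversely, suppose that $D$ decides $A$ on the laws with a density. For $\theta\in(0,1)\setminus N$, apply (a) to a uniform law with mean $\theta$. This gives
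$$\int_0^1|1_D(x)-1_A(\theta)|\,|x-\theta|^{-3}\,dx<\infty .$$
In particular, $D$ has Lebesgue density $1_A(\theta)$ at $\theta$. By the density theorem, $D=A$ a.e. The last display then says that $M_A(\theta)<\infty$. □

**Remarks.** (1) The hypothesis in (a) cannot be weakened. If $\mu$ is not spread out, there is a Borel null set that a.s. contains every $\bar\mu_n$.

(2) We have (T) ⇒ (M) ⇒ (K). The first implication is immediate. The second follows from Theorem 2(b) and the converse argument for Theorem 1(a), applied to a family of uniform laws.

Both implications are strict. The set $\{\frac12\}$ satisfies (K) but not (M). Next, let $F\subset[0,1]$ be a compact nowhere dense set of positive measure, containing $0$ and $1$, whose gaps have lengths $\ell_i$ with $\sum\ell_i^{1/3}<\infty$. Almost every $\theta\in F$ is at positive distance from every gap, and at distance more than $\ell_i^{1/3}$ from the $i$th gap for all large $i$. The contribution of the $i$th gap to $M_F(\theta)$, integrated over the points that far away, is at most $\ell_i^{1/3}$. Hence $M_F<\infty$ a.e. on $F$. The set $A=\{\theta\in F:M_F(\theta)<\infty\}$ satisfies (M) but not (T).

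## 4. Testing in a location family

Suppose now that $x_i=\theta+\xi_i$, where the $\xi_i$ are i.i.d., bounded, centered and nondegenerate, with characteristic function $\psi$. Let $t_n$ be the average of $\xi_1,\ldots,\xi_n$. We take $A$ to be a Borel subset of $\mathbb R$ and allow exceptional means both inside and outside $A$.

Since translation is continuous in $L^1_{\rm loc}$, a mean rule that is eventually correct for a.e. $\theta$ must have $D=A$ a.e. So it is enough to study the rule $1_A(\theta+t_n)$. Consider the following two properties.

(i) For a.e. $\theta$, a.s. $1_A(\theta+t_n)=1_A(\theta)$ for all large $n$.

(ii) For a.e. $\theta$, we have $\int_{\theta-r}^{\theta+r}|1_A(x)-1_A(\theta)|\,dx=O(r^3)$ as $r\to0$.

Property (ii) belongs to the classical theory of differentiability in the $L^2$ sense. Its relation to the a.e. finiteness of integrals such as $M_A$ is due to Marcinkiewicz and to Stein and Zygmund; see Stein (1970, Chapters I and VIII). The proof of (a) below adapts Marcinkiewicz's argument. The question here is for which noise laws (ii) is the exact criterion.

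**Theorem 3.** *Let the noise be bounded, centered and nondegenerate.*

(a) *Property* (ii) *implies* (i).

(b) *If Cramér's condition $\limsup_{|\omega|\to\infty}|\psi(\omega)|<1$ holds, then* (i) *implies* (ii).

(c) *If Cramér's condition fails, some Borel set satisfies* (i) *but not* (ii).

**Proof.** Write $B(\theta,r)=(\theta-r,\theta+r)$. In (a) and (b), by symmetry, we need only treat $\theta\in A$.

(a) Up to a null set, $A$ is a countable union of compact sets $F$, for each of which there is a $K$ such that
$$|A^c\cap B(\theta,r)|\le Kr^3\qquad(\theta\in F,\ r>0).$$
Let $|\xi_1|\le b$. By Hoeffding's inequality, $\sum_n\mathbb P(|t_n|\ge d)\le Cd^{-2}$, and this sum vanishes for $d>b$. Hence
$$\int_F\sum_n\mathbb P(\theta+t_n\notin A)\,d\theta=\int_{A^c}\sum_n\mathbb P(x-t_n\in F)\,dx\le C\int_{A^c\cap\{d(x,F)\le b\}}\frac{dx}{d(x,F)^2}.$$
Consider a gap of $F$ of length $\ell$. The points of $A^c$ in it with $2^{-j-1}\ell<d(x,F)\le2^{-j}\ell$ have measure at most $2K(2^{-j}\ell)^3$. Summing over $j\ge1$, the gap contributes at most $8K\ell$ to the last integral. The two unbounded components are handled in the same way, with $\ell=2b$. The integral is finite, and (i) follows by the Borel–Cantelli lemma.

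(b) Cramér's condition implies $|\psi(u)|<1$ for $u\neq0$. Together with the positive variance $\sigma^2$, it gives $|\psi(u)|\le\exp(-c\min(u^2,1))$.

For $L<m<n\le2L$, conditioning on $\xi_1,\ldots,\xi_m$ gives $|\mathbb Ee^{i\omega(t_n-t_m)}|\le|\psi(\omega/n)|^{n-m}$. Therefore
$$\mathbb E\Big|\sum_{L<n\le2L}e^{i\omega t_n}\Big|^2\le CL\big(1+\min(L,L^2/\omega^2)\big). \tag{4.1}$$

Let $G\subset B(\theta_0,L^{-1/2})$ be a Borel set with $|G|=L^{-3/2}$, and put $Z(\theta)=\sum_{L<n\le2L}1_G(\theta+t_n)$. By Plancherel's theorem, (4.1) and the bound $|\widehat{1_G}|\le|G|$,
$$\int\mathbb EZ(\theta)^2d\theta\le CL|G|+CL^{5/2}|G|^2\le CL^{-1/2}.$$
Let $I=B(\theta_0,(1+2\sigma)L^{-1/2})$. Chebyshev's inequality gives $\int_I\mathbb EZ(\theta)\,d\theta\ge\frac34L|G|=\frac34L^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\frac1{|I|}\int_I\mathbb P(Z(\theta)>0)\,d\theta\ge c_0, \tag{4.2}$$
where $c_0>0$ depends only on the noise.

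Assume (i). The sets
$$H_m=\{\theta\in A:\mathbb P(\theta+t_n\notin A\text{ for some }n>m)\le c_0/2\}$$
cover almost all of $A$. Let $\theta_0$ be a density point of some $H_m$. Suppose that $|A^c\cap B(\theta_0,L^{-1/2})|\ge L^{-3/2}$ for infinitely many integers $L$. For these $L$ we may take $G\subset A^c$. The left side of (4.2) is then at most $c_0/2+o(1)$, a contradiction. So the estimate in (ii) holds at $\theta_0$.

(c) Writing $\psi(\omega)=|\psi(\omega)|e^{i\alpha}$, we have $\mathbb E[1-\cos(\omega\xi_1-\alpha)]=1-|\psi(\omega)|$. Thus, given $L$ and $\eta>0$, there are arbitrarily large $\omega$ with the following property. With probability at least $1-\eta$, each of the numbers $\omega\xi_i-\alpha$, $i\le L$, is within $\eta/L!$ of $2\pi\mathbb Z$. On that event, for every $n\le L$,
$$L!\,(\omega t_n-\alpha)=\frac{L!}{n}\sum_{i\le n}(\omega\xi_i-\alpha)$$
is within $\eta$ of $2\pi\mathbb Z$.

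For $j\ge2$ take $L=64^j$ and $\eta=2^{-j}$, and put $\varepsilon_j=2^{-j/2}$. With $\lambda_j=2\pi/(L!\,\omega)$ and $a_j=\alpha/\omega$, and $\omega$ large, we get $\lambda_j\le4^{-j}$ and
$$\mathbb P\big(d(t_n-a_j,\lambda_j\mathbb Z)\le\varepsilon_j\lambda_j\text{ for all }n\le64^j\big)\ge1-2^{-j}. \tag{4.3}$$
Define
$$W_j=2^{-j}\mathbb Z+[0,4^{-j}],\qquad E_j=\{x\in W_j:d(x,\lambda_j\mathbb Z)\le\varepsilon_j\lambda_j\},\qquad A=\bigcup_{j\ge2}E_j .$$

We have $|A\cap[0,1]|\le\frac12$. Each component of $W_j$ meets $E_j$ in measure at least $\varepsilon_j4^{-j}=2^{-5j/2}$. Every interval $B(\theta,2^{1-j})$ contains such a component. Hence the estimate in (ii) fails at every $\theta\notin A$.

It remains to prove (i). Almost every point of $A$ is interior to some $E_j$, and there the strong law suffices. For a.e. $\theta\notin A$, the Borel–Cantelli lemma gives, for all large $j$,
$$d(\theta,W_j)>4^{-j}\qquad\text{and}\qquad d(\theta+a_j,\lambda_j\mathbb Z)>2\varepsilon_j\lambda_j .$$
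Fix such a $\theta$. Almost surely, the event in (4.3) occurs for all large $j$, and $|t_n|<n^{-1/3}$ for all large $n$. For large $j$, the second inequality then excludes $\theta+t_n\in E_j$ when $n\le64^j$, and the first excludes it when $n>64^j$. Each of the finitely many remaining sets $E_j$ is closed and misses $\theta$, so it is visited only finitely often. □

## References

Bickel, P.J., F. Götze and W.R. van Zwet (1997), Resampling fewer than $n$ observations: gains, losses, and remedies for losses, *Statist. Sinica* **7**, 1–31.

Boeken, P., E. Skapinakis, K. Genin and J.M. Mooij (2026), Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946.

Cover, T.M. (1973), On determining the irrationality of the mean of a random variable, *Ann. Statist.* **1**, 862–871.

Dembo, A. and Y. Peres (1994), A topological criterion for hypothesis testing, *Ann. Statist.* **22**, 106–117.

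Heyde, C.C. (1975), A supplement to the strong law of large numbers, *J. Appl. Probab.* **12**, 173–175.

Hirschler, P. and T.M. Cover (1975), A finite memory test of the irrationality of the parameter of a coin, *Ann. Statist.* **3**, 939–946.

Kulkarni, S.R. and O. Zeitouni (1991), Can one decide the type of the mean from the empirical measure?, *Statist. Probab. Lett.* **12**, 323–327.

Kulkarni, S.R. and O. Zeitouni (1995), A general classification rule for probability measures, *Ann. Statist.* **23**, 1393–1407.

Leshem, A. (2027), Exact exceptional sets in Cover's rationality problem, arXiv:2612.45222.

McDiarmid, C. (1989), On the method of bounded differences, in: *Surveys in Combinatorics* (Cambridge Univ. Press, Cambridge) pp. 148–188.

Nobel, A.B. (2006), Hypothesis testing for families of ergodic processes, *Bernoulli* **12**, 251–269.

Spitzer, F. (1976), *Principles of Random Walk*, 2nd ed. (Springer, New York).

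Stein, E.M. (1970), *Singular Integrals and Differentiability Properties of Functions* (Princeton Univ. Press, Princeton, NJ).
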